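# Better Verification Accelerates Speculative Decoding by at Most $\sqrt{\gamma/2\pi}+O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Block verification is an optimal rule for verifying a draft in speculative decoding, yet its measured gain over token-by-token verification is a few percent. We determine how large the gain can be and what information it requires. For drafts of length $\gamma$, we characterize exactly the largest factor by which block verification reduces the expected number of target calls. This factor is $\sqrt{\gamma/2\pi}+O(1)$. The same asymptotic ceiling holds for every lossless single-draft decoder, even one with unlimited memory and full knowledge of both models. We also find the sharp constant for any fixed number of independent drafts.

We then show that a verifier given the likelihood ratios of the drafted tokens must pay for every call it saves by inspecting the distributions at a position that it discards. A new implementation of block verification makes the fewest such inspections on every pair of models. At $\gamma=8$, it inspects fewer than two positions per call in expectation.

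## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples from a target model $p$ with the help of a cheaper draft model $q$. Given a context $c$, the drafter proposes $X^\gamma=(X_1,\dots,X_\gamma)$, and one target call scores all prefixes of the proposal. A verifier keeps a prefix $X^\tau$ and adds one token $Y$, in such a way that the final text has law $p$. The standard rule, *token verification*, keeps each $X_i$ with probability $\min\{1,r_i\}$ until its first rejection, where

$$r_i=\frac{p(X_i\mid c,X^{i-1})}{q(X_i\mid c,X^{i-1})}.$$

Sun et al. (2025) showed that this rule is suboptimal and that their *block verification* is optimal among valid verifiers. Thomas et al. (2026) showed that it remains optimal if the verifier knows both models completely. Neither theorem says how much is gained. In the main experiments of Sun et al., with $\gamma=8$, the number of tokens per call rises by 7–10%.

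The two rules also use different information. Token verification chooses $\tau$ from the numbers $r_i$ and compares the two full distributions at one position. Block verification computes a sum over the vocabulary at every interior position of the draft. This matters when the models run on different machines (Ning et al., 2025; Yang et al., 2026).

We show that a single quantity governs both the gain and the information it needs. Throughout, *speedup* is the expected number of target calls of token verification divided by that of the competing method, over a whole generation.

- **An exact ceiling.** The supremum of the speedup of block verification is a constant $K_\gamma=\sqrt{\gamma/2\pi}+O(1)$, given by a variational formula. In particular, $K_2=5/4$ and $1.54<K_8<1.92$ (Theorem 1).
- **A lower bound for all decoders.** Memory across calls raises the ceiling by at most an additive constant. With $m$ independent drafts, the ceiling is $(\frac12+o(1))\sqrt\gamma\,\mathbb E\max_{k\le m}|N_k|$, where the $N_k$ are independent standard Gaussians (Theorem 2).
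- **A price for each saved call.** A verifier that starts from the ratios must inspect one discarded position per call saved. Without such inspections, no joint use of the drafted tokens' probabilities beats token verification (Theorem 3).
- **A matching algorithm.** *Lazy block verification* reproduces block verification with the fewest such inspections. A budget of $k$ per call permits a speedup approaching $k+1$, and no more (Theorem 4).

## 2 A Motivating Example

Let $\gamma=2$, and let $\#$ denote the end token. The draft is $\mathtt{AA}$ or $\mathtt{AB}$ with equal probability. The target text is $\#$ or $\mathtt{AA}\#$ with equal probability. Thus $r_1=1/2$, while $r_2=2$ on $\mathtt{AA}$ and $r_2=0$ on $\mathtt{AB}$.

**The calls saved.** Block verification maps $\mathtt{AA}$ to $\mathtt{AA}\#$ and $\mathtt{AB}$ to $\#$, so it always finishes in one call. Token verification needs a second call when the draft is $\mathtt{AB}$ and the first token is accepted. It therefore makes $5/4$ calls on average.

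**The information used.** Consider a second pair with the same target, in which the draft is always $\mathtt{AB}$. On this draft, the ratios are $(1/2,0)$ under both pairs. Under the second pair, a lossless verifier must output a text starting with $\mathtt A$ half the time. Under the first, block verification never does so on this draft.

Only the distributions after $\mathtt A$ distinguish the two pairs. Hence an implementation that starts from the ratios must inspect that position on at least half of the drafts $\mathtt{AB}$. Under the first pair it then discards the position. This is $1/4$ of an inspection on average, which equals the number of calls saved.

## 3 Lazy Block Verification

Write $p_i=p(\cdot\mid c,X^i)$ and $q_i=q(\cdot\mid c,X^i)$. We call $(p_i,q_i)$ *row $i$*, and we say that a verifier *opens* the row when it inspects it. Row $\gamma$ consists of $p_\gamma$ alone. Block verification uses the weights

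$$w_0=1,\qquad w_i=\min\{1,w_{i-1}r_i\}. \tag{1}$$

Sun et al. (2025, Appendix B.1) show that its output has the law

$$\Pr(X^i=u,\ \tau=i,\ Y=y)=q(u\mid c)\cdot\begin{cases}(w_ip_i(y)-q_i(y))_+,& i<\gamma,\\ w_\gamma\, p_\gamma(y),& i=\gamma,\end{cases} \tag{2}$$

and that $\Pr(\tau\ge i\mid X^i)=w_i$. Define

$$\delta_i=\sum_y(p_i(y)-q_i(y))_+,\qquad d_i=\sum_y(w_ip_i(y)-q_i(y))_+ .$$

Given $X^i$, the verifier must stop at $i$ with probability $d_i$, which it cannot compute without row $i$. However, $d_i\le w_i\delta_i$, and the observable drop $(w_i-w_{i+1})_+$ has conditional mean exactly $w_i\delta_i$. So the verifier can let the drop trigger the opening of the row, and then correct for the excess.

> **Algorithm 1: Lazy block verification**
>
> 1. Compute $w_0,\dots,w_\gamma$ by (1).
> 2. With probability $w_\gamma$, open row $\gamma$, sample $Y\sim p_\gamma$, and **return** $(X^\gamma,Y)$.
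> 3. **For** $i=\gamma-1,\dots,0$:
>    - (a) With probability $(w_i-w_{i+1})_+/(1-w_{i+1})$, open row $i$. Here $0/0=0$.
>    - (b) If row $i$ was opened, then with probability $d_i/(w_i\delta_i)$, sample $Y\propto(w_ip_i-q_i)_+$ and **return** $(X^i,Y)$.

## 4 Theoretical Guarantees

The vocabulary is countably infinite, and each next-token distribution has finite support. Target texts have bounded length and end with $\#$. A prefix containing $\#$ is *finished*, and both models continue it with $\#$.

**Definition 1 (Decoders and verifiers).** In each call, an *$m$-draft decoder* draws $m$ fresh independent drafts of length $\gamma$ from $q$ at the current context. It appends a prefix of one draft and one further token. Its choices may depend on the whole history and on both models. It is *lossless* if the final text has law $p$.

A *valid verifier* is a single-draft rule, without memory of earlier calls, that has the following property. For every pair of models and every context $c$, completing $(X^\tau,Y)$ by sampling from $p$ gives a text with law $p(\cdot\mid c)$.

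This is the notion of validity in Sun et al. (2025, Lemma 2). Let $R_A$ be the expected number of calls made by a method $A$. The baseline $R_{\rm token}$ always uses one draft of length $\gamma$. Define

$$K_\gamma=1+\sup\ \mathbb E\sum_{i=1}^\gamma(w_i-w_{i-1})_+, \tag{3}$$

where the supremum is over all $[0,1]$-valued supermartingales with $w_0=1$ on finite probability spaces.

**Theorem 1.** *Every valid verifier $V$ satisfies $R_V\ge R_{\rm token}/K_\gamma$ on every pair of models, and*

$$\sup_{p,q}\frac{R_{\rm token}}{R_{\rm block}}=K_\gamma=\sqrt{\frac{\gamma}{2\pi}}+O(1).$$

*Moreover, $K_2=5/4$, $K_8\ge 99/64$, and $K_\gamma\le(1+\sqrt\gamma)/2$ for $\gamma\ge4$.*

Sun et al. point out that their optimality theorem excludes procedures that remember earlier decisions, such as their greedy variant. The next result covers these procedures and multiple drafts.

**Theorem 2.** *The supremum of $R_{\rm token}/R_A$, over all pairs of models and all lossless single-draft decoders $A$, is $\sqrt{\gamma/2\pi}+O(1)$. For $m$-draft decoders, with $m$ fixed and $\gamma\to\infty$, it is*

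$$\left(\tfrac12+o(1)\right)\sqrt\gamma\ \mathbb E\max_{k\le m}|N_k|.$$

We now turn to information.

**Definition 2 (Access).** A verifier receives some data for free and may open rows adaptively. An opened row $i$ is *wasted* if $i>\tau$. Let $W_V$ be the expected number of wasted rows over the generation. We consider three kinds of free data.

- *Ratio access:* the draft tokens and $r_1,\dots,r_\gamma$.
- *Probability access:* the numbers $p_{i-1}(X_i)$ and $q_{i-1}(X_i)$. The name of $X_i$ is revealed when row $i-1$ is opened.
- *Target access:* the draft tokens, the numbers $q_{i-1}(X_i)$, and the entire target model.

Token verification and Algorithm 1 need only ratio access. Token verification wastes no rows.

**Theorem 3.** *Let $V$ be a valid verifier. The following hold on every pair of models.*

*(a) Under ratio access, $R_V+W_V\ge R_{\rm token}$.*

*(b) Under probability access, $(1+2\gamma\theta)R_V+W_V\ge R_{\rm token}$, where $\theta$ bounds the draft probability of every token at every unfinished prefix.*

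*(c) Under target access, if $V$ never wastes a row on any pair, then $R_V\ge R_{\rm token}$.*

Part (b) is useful for flat draft distributions. Part (c) shows that deciding jointly does not by itself help: the gain of block verification depends on the draft probabilities of tokens that were never drafted, at positions that are thrown away.

**Theorem 4.**

*(a) Algorithm 1 has the output law (2). In one call it opens, in expectation, exactly*

$$1+\mathbb E\sum_{i=1}^\gamma(w_i-w_{i-1})_+\ \le\ K_\gamma$$

*rows. On every pair, no valid verifier with ratio access and output law (2) wastes fewer rows in expectation.*

*(b) Among valid verifiers with ratio access that waste at most $k$ rows in every call, the supremum of the speedup over all $\gamma,p,q$ is exactly $k+1$.*

**Intuition on the guarantees.** Follow the probability that a draft prefix survives as the prefix grows. Under token verification, it can only fall. Another verifier gains by letting it rise after a favorable token, and the calls saved are at most its total rise. This probability is a supermartingale in $[0,1]$, so its expected total rise in $\gamma$ steps is $O(\sqrt\gamma)$.

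A rise after a favorable token must be balanced by withdrawing earlier tokens after an unfavorable one. This is correct only if the drafter could have proposed a favorable token there. To find out, the verifier must open a row that it then discards. The proofs are in Appendix A.

## 5 Related work

**Optimality of verifiers.** Yin et al. (2024) express the expected number of rejections of token verification as a sum of total variation distances, a formula we use below. They also prove that token verification is optimal among rules that decide from left to right. Theorem 3(c) allows each decision to depend on all later draft tokens and their probabilities.

Hu and Huang (2024) independently improved on token verification. Sun et al. (2025) and Thomas et al. (2026) identify the best valid verifier without bounding its advantage. Soen et al. (2026) express a round bound for diffusion models through the ratio $\rho(\gamma)\in[0,1]$ of the two costs. For language models, Theorem 1 gives the infimum of this ratio as $1/K_\gamma$.

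**Multiple drafts.** Sun et al. (2023), Thomas et al. (2026) and Lin et al. (2026) give verifiers for independent drafts. Theorem 2 bounds every lossless method in this setting.

**Split inference.** Ning et al. (2025) and Yang et al. (2026) reduce communication for token verification by sending one probability per draft token, with more data only after a rejection. The backward scan in Algorithm 1 also appears in Zhou et al. (2026), where each step back uses a full row. The randomized opening in step 3(a) is new to our knowledge.

**Martingale variation.** Mertens and Zamir (1977) found the sharp $\sqrt n$ growth of the variation of a bounded martingale, and De Meyer (1998) explained it by duality and the central limit theorem. Our proof of Theorem 2 adapts that approach to a process that may be cut at an arbitrary random time. The resulting constant also occurs in prediction with two experts (Cover, 1965).

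## 6 Discussion

Block verification can save an unbounded factor of calls, and it attains the ceiling for all lossless single-draft decoders up to an additive constant. The ceiling grows slowly: for $\gamma\le8$, no valid verifier halves the number of calls on any pair of models.

These results count calls and rows, and we make no claim about wall-clock time. Theorem 2 compares suprema over pairs, so it does not say that memory is useless on a given pair. Theorem 3 concerns the stated access models and is not a bound on communicated bits. We leave open the tradeoff under target access when some wasted rows are allowed.

## A Formal Proofs

We omit the context when it is fixed. Let $\delta(u)$ be the total variation distance between $p(\cdot\mid u)$ and $q(\cdot\mid u)$. Let $\Delta=\sum_u p(u)\delta(u)$, summed over all prefixes, and let $\ell$ be the length of the target text. As in Yin et al. (2024),

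$$\Delta\ \le\ R_{\rm token}\ \le\ \Delta+\mathbb E\left\lceil \frac{\ell}{\gamma+1}\right\rceil. \tag{4}$$

Indeed, the token after an output prefix $u$ either follows a fully accepted draft, or is verified and rejected with probability $\delta(u)$. In both cases it ends a call with probability at least $\delta(u)$. Conversely, there are at most $\Delta$ rejections in expectation, and at most $\lceil\ell/(\gamma+1)\rceil$ calls without a rejection.

Now consider one call of a valid verifier. Let $O$ be the completion of $(X^\tau,Y)$ under $p$. Let $\sigma\ge\tau$ be the length of the longest common prefix of $O$ and $X^\gamma$. Define

$$a_i(u)=\Pr(\sigma\ge i\mid X^i=u),\qquad a_i=a_i(X^i),\qquad \Gamma=\mathbb E\sum_{i=1}^\gamma(a_i-a_{i-1})_+ .$$

**Lemma 1.** *Let $E$ be either $\{\tau\ge i\}$ or $\{\sigma\ge i\}$. Given $E$ and $O^i=u$, the token $O_{i+1}$ has law $p(\cdot\mid u)$. Moreover, $a_{i+1}\le a_ir_{i+1}$ and $1+\Gamma\le K_\gamma$.*

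*Proof.* The event $E$ is determined by $(X^\gamma,\tau,O^i)$. On its complement, $\tau<i$, so $O_{i+1}$ is drawn by the completion. Hence

$$\Pr(E^c,O^{i+1}=ux)=\Pr(E^c,O^i=u)\,p(x\mid u).$$

Subtracting this from $p(ux)=p(u)p(x\mid u)$ proves the first claim. It follows that

$$q(ux)a_{i+1}(ux)\le\Pr(\sigma\ge i,O^{i+1}=ux)=q(u)a_i(u)p(x\mid u),$$

which is the second. Finally, the events $\{\sigma\ge i\}$ decrease, so $(a_i)$ is a $[0,1]$-valued supermartingale with $a_0=1$. ∎

### A.1 Proof of Theorem 1

We use two lemmas, proved in Sections A.5 and A.6.

**Lemma 2.** *Every valid verifier satisfies $R_{\rm token}\le R_V+\mathbb E\sum_c\Gamma(c)$, where $c$ ranges over the contexts at which $V$ makes a call.*

For the second lemma, let $w_i=w_i(X^i)$ be any supermartingale as in (3). We write it as a function of tokens from a drafter that never proposes $\#$ at an unfinished prefix. For an unfinished $u$ with $|u|=i<\gamma$ and $q(u)w_i(u)>0$, set

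$$p(x\mid u)=q(x\mid u)\frac{w_{i+1}(ux)}{w_i(u)}\qquad(x\ne\#), \tag{5}$$

and put the remaining mass on $\#$. That mass is nonnegative because $w$ is a supermartingale. At every other prefix, the target emits $\#$.

**Lemma 3.** *For the pair (5), $R_{\rm block}=1$ and $R_{\rm token}=1+\mathbb E\sum_i(w_i-w_{i-1})_+$.*

Lemmas 1 and 2 give $R_{\rm token}\le K_\gamma R_V$. Lemma 3 shows that block verification approaches this bound. The asymptotics of $K_\gamma$ are proved in Section A.2.

For the explicit bounds, let $h_i=1-w_i$ and $s=\mathbb Eh_\gamma\in[0,1]$. Since $h$ is a nonnegative submartingale starting at zero,

$$\sum_i\mathbb E(h_i-h_{i-1})^2\le\mathbb Eh_\gamma^2\le s.$$

By Cauchy–Schwarz,

$$\mathbb E\sum_i(w_i-w_{i-1})_+=\frac12\Big(\mathbb E\sum_i|h_i-h_{i-1}|-s\Big)\le\frac{\sqrt{\gamma s}-s}{2}.$$

The right side is at most $\gamma/8$ for $\gamma\le4$, and at most $(\sqrt\gamma-1)/2$ for $\gamma\ge4$. Together with Section 2, this gives $K_2=5/4$.

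For $\gamma=8$, take fair signs $X_i$ and let $T=X_2+\dots+X_8$. Set $w_i=\Pr(T>0\mid X^i)$ for $i\ge1$. From time 1 this is a martingale, and $|w_i-w_{i-1}|=(w_i-w_{i-1})X_i$ for $i\ge2$. Its expected total rise is therefore $\frac12\mathbb E[w_8T]=\frac14\mathbb E|T|=35/64$. ∎

**Long texts.** Replace $\#$ in (5) by a separator after which both models restart, and end the text at the $n$th separator. Separators are never drafted, so both costs are multiplied by $n$.

**Context-independent models.** The order $\sqrt\gamma$ also occurs for two coins. Let $q$ be fair and let $p$ have heads probability $\frac12+\varepsilon$, with $\varepsilon=1/(10\sqrt\gamma)$. Both end after $n$ tosses. With $L_i=r_1\cdots r_i$, the weights are $w_i=L_i/\max_{0\le j\le i}L_j$. Doob's inequality gives

$$1-\mathbb Ew_i\le\mathbb E\max_{j\le i}L_j-1\le2\sqrt{(1+4\varepsilon^2)^\gamma-1}<\tfrac12 .$$

Each call therefore yields at least $(\gamma+1)/2$ tokens in expectation, counting padding, so $R_{\rm block}\le2(n+\gamma+1)/(\gamma+1)$. Since $R_{\rm token}\ge\varepsilon n$, the speedup exceeds $\sqrt\gamma/20$ for large $n$.

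### A.2 Proof of Theorem 2

Call $Z$ an *indicator martingale* if $Z_0=0$ and each increment is a $\{0,1\}$-valued variable minus its conditional mean. Let $M_{\gamma,m}$ be the supremum of $\mathbb E\max_{k\le m}\max_{0\le i\le\gamma}Z_i^{(k)}$ over $m$ independent copies of such a martingale. The next lemma is proved in Section A.7.

**Lemma 4.** *We have $M_{\gamma,1}\le\sqrt{\gamma/2\pi}+O(1)$. For fixed $m$, we have $M_{\gamma,m}\le(\frac12+o(1))\sqrt\gamma\,\mathbb E\max_{k\le m}|N_k|$.*

**The bound for all decoders.** Let $J_u=\{x:p(x\mid u)>q(x\mid u)\}$. Give the token $x$ after the prefix $u$ the score

$$\mathbf 1\{x\in J_u\}-q(J_u\mid u).$$

The score has mean $\delta(u)$ under $p$ and mean zero under $q$. It vanishes at finished prefixes. So the output of a lossless decoder has expected total score $\Delta$.

Along each fresh draft, the running score is an indicator martingale. Whichever prefix the decoder keeps, its score is at most the largest running score among the drafts. The extra token adds at most one. Hence each call contributes at most $M_{\gamma,m}+1$ in conditional expectation given the past, and

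$$\Delta\le(M_{\gamma,m}+1)R_A.$$

A call yields at most $\gamma+1$ tokens, so $R_A\ge\mathbb E\lceil\ell/(\gamma+1)\rceil$. By (4),

$$R_{\rm token}\le(M_{\gamma,m}+2)R_A.$$

Lemma 4 now gives both upper bounds. Taking $A$ to be block verification also gives $K_\gamma\le\sqrt{\gamma/2\pi}+O(1)$.

**The matching example.** Let the drafter emit independent fair signs, and let $S^{(k)}_i$ be the partial sums of draft $k$. Consider the decoder that keeps a prefix with the largest sum, breaking ties by a fixed rule, and appends $\#$. Define $p$ to be the law of its output. The decoder is lossless for this pair and makes one call.

Assign $\#$ the value zero. At an unfinished prefix $u$, the next token lies in $[-1,1]$ and has mean zero under $q$. So its mean under $p$ is at most $2\delta(u)$. Summing along the text and using (4),

$$R_{\rm token}\ge\Delta\ge\tfrac12\,\mathbb E\max_{k\le m}\max_{0\le i\le\gamma}S_i^{(k)}.$$

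Donsker's theorem and the reflection principle give the claimed lower bound for fixed $m$. For $m=1$, reflection gives

$$\mathbb E\max_{i\le\gamma}S_i=\mathbb E|S_\gamma|-\Pr(S_\gamma\ge1)=\sqrt{2\gamma/\pi}+O(1).$$

In this case the target is the one in (5), with $w_i$ the conditional probability given $X^i$ that the decoder keeps at least $i$ tokens. By Lemma 3, block verification also makes one call. Thus $K_\gamma\ge\sqrt{\gamma/2\pi}-O(1)$. ∎

### A.3 Proof of Theorem 3

By Lemma 2, it suffices to bound $\Gamma$ in one call. Fix an unfinished prefix $u$ of length $i<\gamma$ with $q(u)>0$, and write $a=a_i(u)$. Finished prefixes contribute nothing to $\Gamma$, by Lemma 1. Abbreviate $p_x=p(x\mid u)$ and $q_x=q(x\mid u)$. We will modify the models only at $u$ and its extensions, and use two facts.

*Fact 1: the modification does not change $a$.* By validity,

$$q(u)\,a=p(u)-\Pr(O^i=u,\ X^i\ne u).$$

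On $\{X^i\ne u\}$, the verifier sees nothing that was modified. (Under target access we modify only $q$.) The completion up to position $i$ is also unaffected, as are $p(u)$ and $q(u)$.

*Fact 2.* Define

$$s(x)=\Pr(\sigma\ge i\text{ or row }i\text{ is opened}\mid X^{i+1}=ux).$$

This number is unchanged by any modification that preserves the conditional law of the free data and the other rows. Indeed, the two runs can be coupled to agree until row $i$ is opened. If it is never opened, they agree on whether $\sigma\ge i$.

Since $\sigma<i$ implies $\tau<i$, we have

$$\Pr(\text{row }i\text{ is wasted}\mid X^i=u)\ge\sum_xq_x\,(s(x)-a). \tag{6}$$

Split the support of $q(\cdot\mid u)$ into $U=\{x:a_{i+1}(ux)>a\}$ and its complement $B$. If $U$ is empty, then $u$ contributes nothing to $\Gamma$. Otherwise, Lemma 1 gives $p_x>q_x$ on $U$. The total masses of $B$ therefore satisfy $p_B<q_B$.

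**(a)** Replace the row at $u$ by $q'_x=q_x/q_B$ and $p'_x=p_x/q_B$ for $x\in B$. Put the remaining target mass on a token of $U$. Every token that can still be drafted has its original ratio. Facts 1 and 2 give

$$\sum_{x\in B}\frac{q_x}{q_B}\,s(x)\ge a.$$

So the terms of (6) from $B$ have a nonnegative sum. On $U$, we have $s(x)\ge a_{i+1}(ux)$. Hence

$$\Pr(\text{row }i\text{ is wasted}\mid X^i=u)\ge\mathbb E[(a_{i+1}-a_i)_+\mid X^i=u]. \tag{7}$$

Averaging over $u$ and summing over $i$, the call wastes at least $\Gamma$ rows in expectation. Lemma 2 completes the proof.

**(b)** Rescaling is now visible, so we copy tokens instead. Minimize $\sum_{x\in B}n_xq_xs(x)$ over the polytope

$$n_x\ge0,\qquad\sum_{x\in B}n_xq_x=1,\qquad\sum_{x\in B}n_xp_x\le1.$$

The point $n_x\equiv1/q_B$ is feasible, and an optimal vertex has at most two nonzero coordinates. Round this vertex down.

Build a new row with $\lfloor n_x\rfloor$ fresh copies of each $x$. Each copy has probabilities $p_x,q_x$ and is followed by the same rows as $ux$. The remaining draft mass is at most $2\theta$. Put it on one further token, and put the remaining target mass on another.

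Token names are hidden until the row is opened, so Fact 2 applies to each copy. With Fact 1, this gives

$$a\le\sum_{x\in B}\lfloor n_x\rfloor q_xs(x)+2\theta\le\sum_{x\in B}\frac{q_x}{q_B}s(x)+2\theta.$$

Thus (7) holds with a loss of $2\theta$. The call wastes at least $\Gamma-2\gamma\theta$ rows in expectation, and Lemma 2 applies.

**(c)** Opening row $i$ now implies $\sigma\ge\tau\ge i$, so $s(x)=\Pr(\sigma\ge i\mid X^{i+1}=ux)$. Vary the draft distribution at $u$ and keep everything else fixed. By Fact 2, $s(x)$ is a function $s_x(q_x)$ of $q_x$ alone.

Let $f_x(t)=t(s_x(t)-a)$, with $f_x(0)=0$. Fact 1 gives $\sum_xf_x(q_x)=0$ for every draft distribution. On three distinct tokens $x,y,z$, compare the distributions $(t,t',1-t-t')$ and $(t+t',0,1-t-t')$. This gives

$$f_x(t+t')=f_x(t)+f_y(t').$$

Taking $t=0$ shows that $f_x=f_y$. Hence $f_x$ is additive and bounded on $[0,1]$, so it is linear. A point mass on $x$ gives $f_x(1)=0$, so $f_x=0$.

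Consequently $a_{i+1}(ux)\le s(x)=a$ for every drafted $x$. Thus $\Gamma=0$, and Lemma 2 gives $R_V\ge R_{\rm token}$. ∎

### A.4 Proof of Theorem 4

**(a)** From (1),

$$\mathbb E[(w_i-w_{i+1})_+\mid X^i]=w_i\delta_i,\qquad \mathbb E[w_{i+1}\mid X^i]=w_i-d_i. \tag{8}$$

Also $d_i\le w_i\delta_i$, and row $i<\gamma$ is opened only if $w_i\delta_i>0$. So step 3(b) is well defined.

We show by backward induction that, given $X^i$, the algorithm returns at an index at least $i$ with probability $w_i$. Step 2 gives the case $i=\gamma$.

Suppose the claim holds for $i+1$. Given $X^{i+1}$, the scan reaches $i$ with probability $1-w_{i+1}$, so it opens row $i$ with probability $(w_i-w_{i+1})_+$. By (8), given $X^i$, it opens the row with probability $w_i\delta_i$ and returns there with probability $d_i$. It returns at a larger index with probability $w_i-d_i$. This proves the claim.

The case $i=0$ shows that the algorithm returns almost surely, and the return probabilities give (2). The expected number of opened rows is

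$$\mathbb E\Big[w_\gamma+\sum_{i=1}^\gamma(w_{i-1}-w_i)_+\Big]=1+\mathbb E\sum_{i=1}^\gamma(w_i-w_{i-1})_+. \tag{9}$$

This is at most $K_\gamma$, since $w$ is a supermartingale by (8). Exactly one opened row is not wasted.

Any valid verifier with output law (2) has $a_i\ge\Pr(\tau\ge i\mid X^i)=w_i$. Lemma 1 and induction give $a_i\le w_i$. So $a_i=w_i$, and under ratio access, (7) shows that it wastes at least as many rows as Algorithm 1.

**(b)** If $W_V\le kR_V$, then Theorem 3(a) bounds the speedup by $k+1$. For $k=0$, token verification attains the bound.

For $k\ge1$, divide the draft into consecutive pieces of length $k+1$, the last possibly shorter. Apply Algorithm 1 to each piece in turn. When a piece other than the last is fully accepted, continue with the next piece instead of sampling $Y$. This wastes at most $k$ rows.

The rule is valid by induction on the number of pieces. Indeed, the acceptance of a piece does not depend on later draft tokens, and the later pieces supply a continuation whose completion has law $p$.

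Fix $\varepsilon\in(0,1)$ and let $e_j=\varepsilon^{k+1-j}$. On one piece, define a supermartingale as follows.

- It starts at $1$ and first moves to $1-e_1$.
- From $1-e_j$, with $j\le k$, it moves to $1-e_{j+1}$ with probability $\varepsilon$.
- Otherwise it returns to $1$ and stays there for the rest of the piece.

Every step after the first has conditional mean zero and expected rise $(1-\varepsilon)\varepsilon^k$. The process ends at $0$ with probability $\varepsilon^k$, and at $1$ otherwise. Repeat it over $n$ pieces, with $0$ absorbing, and build the pair (5) with $\gamma=n(k+1)$.

Each piece that the verifier reaches starts at weight $1$. Its weights therefore agree with this process, and its extra token is always $\#$, as in Section A.6. So it makes one call, while Lemma 3 gives

$$R_{\rm token}=1+k(1-\varepsilon)\big(1-(1-\varepsilon^k)^n\big).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

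### A.5 Proof of Lemma 2

Let $F(u)$ be the expected number of calls of token verification started at $u$. Let $H_j(u)$ be the expected number of further calls when the current call has reached $u$ with $j$ draft tokens left to examine. Set $H_{-1}=F$. All of these vanish at finished prefixes.

At an unfinished prefix, $F=1+H_\gamma$, and for $0\le j\le\gamma$,

$$H_j(u)=\sum_x\Big[\min\{p_x,q_x\}H_{j-1}(ux)+(p_x-q_x)_+F(ux)\Big], \tag{10}$$

where $p_x,q_x$ again denote the row at $u$. In particular, $H_0(u)=\sum_xp_xF(ux)$. We claim that

$$F\ge H_0\ge H_1\ge\dots\ge H_\gamma\ge F-1. \tag{11}$$

Use backward induction on the prefix, which is possible because texts have bounded length. If (11) holds at each $ux$ with $p_x>0$, then (10) gives $H_0(u)\ge\dots\ge H_\gamma(u)$ and $H_0(u)-H_\gamma(u)\le1$. The latter says that $H_0(u)\le F(u)$, which proves (11).

Now consider one call of $V$. Telescope $F$ along its output and apply Lemma 1:

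$$F(\varnothing)-\mathbb EF(X^\tau,Y)=\sum_{i=0}^\gamma\mathbb E\big[\mathbf 1\{\tau\ge i\}(F-H_0)(X^i)\big]\le\sum_{i=0}^\gamma\mathbb E\big[a_i\,(F-H_0)(X^i)\big].$$

The inequality uses $\tau\le\sigma$ and $F\ge H_0$.

Let $D_i=(F-H_{\gamma-i})(X^i)$. Then $D_0=1$, and $0\le D_i\le1$ by (11). We have $(F-H_0)(X^\gamma)=D_\gamma$, and for $i<\gamma$, equation (10) gives

$$(F-H_0)(X^i)=D_i-\mathbb E\big[\min\{1,r_{i+1}\}D_{i+1}\mid X^i\big].$$

Substituting and regrouping,

$$F(\varnothing)-\mathbb EF(X^\tau,Y)\le1+\sum_{i=1}^\gamma\mathbb E\big[(a_i-a_{i-1}\min\{1,r_i\})D_i\big].$$

If $r_i\le1$, the coefficient of $D_i$ is nonpositive by Lemma 1. If $r_i>1$, it equals $a_i-a_{i-1}$. So the right side is at most $1+\Gamma$. Summing over the calls of $V$ proves the lemma, since $F$ starts at $R_{\rm token}$ and ends at zero. ∎

### A.6 Proof of Lemma 3

By (5), $p(u)=q(u)w_i(u)$ for every unfinished prefix of length $i\le\gamma$. The weights (1) are the given $w_i$. For $x\ne\#$,

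$$w_ip_i(x)=w_{i+1}(X^i,x)\,q_i(x)\le q_i(x),$$

and $p_\gamma$ is a point mass on $\#$. By (2), the extra token of block verification is always $\#$. Thus $R_{\rm block}=1$.

The drafter never proposes $\#$, so every call of token verification ends with an extra token at an unfinished prefix $u$. If $|u|<\gamma$, no draft can have been fully accepted, and a call ends there with probability $\delta(u)$. If $|u|=\gamma$, a call ends there with probability $1=\delta(u)$. Hence $R_{\rm token}=\Delta$. By (8), $\Delta$ equals the left side of (9), which proves the lemma. ∎

### A.7 Proof of Lemma 4

**One martingale.** Let $V_i=2(\max_{j\le i}Z_j-Z_i)$ and $\zeta_i=-2(Z_i-Z_{i-1})$. Then

$$V_i=(V_{i-1}+\zeta_i)_+,\qquad \mathbb E\max_{i\le\gamma}Z_i=\tfrac12\mathbb EV_\gamma.$$

Suppose the indicator at step $i$ has conditional mean $(1+b)/2$. Then $|\zeta_i|\le2$, and the first three conditional moments of $\zeta_i$ are $0$, $1-b^2$ and $2b(1-b^2)$.

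For $t\ge1$, let $g_t(y)=\mathbb E|y+\sqrt t\,N_1|$. This function is even, increasing in $|y|$, and at least $|y|$. Its second derivative is twice the density of $\sqrt t\,N_1$. Therefore

$$\partial_tg_t=\tfrac12g_t'',\qquad g_t'''(y)=-\frac yt\,g_t''(y),\qquad \sup_y|g_t''''(y)|=O(t^{-3/2}).$$

By Taylor's theorem, conditionally on the past,

$$\mathbb Eg_t(y+\zeta_i)\le g_t(y)+g_t''(y)\Big(\frac{1-b^2}{2}+\frac{|b||y|}{3t}\Big)+O(t^{-3/2}).$$

The bracket is at most $\frac12+y^2/(18t^2)$, and $g_t''(y)y^2/t^2=O(t^{-3/2})$ uniformly in $y$. Since $\partial_t^2g_t=g_t''''/4$, we also have $g_{t+1}=g_t+\frac12g_t''+O(t^{-3/2})$. Using $V_i\le|V_{i-1}+\zeta_i|$, we obtain

$$\mathbb Eg_t(V_i)\le\mathbb Eg_{t+1}(V_{i-1})+O(t^{-3/2}).$$

Apply this with $t=\gamma+1-i$ for $i=\gamma,\dots,1$. The errors are summable, with absolute constants, so

$$\mathbb EV_\gamma\le g_{\gamma+1}(0)+O(1)=\sqrt{2\gamma/\pi}+O(1).$$

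**Several martingales.** We use the martingale invariance principle (Durrett and Resnick, 1978) in the following form. Consider a sequence of martingales starting at zero, each with unbounded total conditional variance, whose increments are bounded by constants tending to zero. When indexed by their accumulated conditional variance, their paths converge in law to Brownian motion on $[0,1]$.

Take any sequence of indicator martingales, one for each $\gamma$. Extend each beyond time $\gamma$ by fair $\pm\frac12$ steps, and multiply by $2/\sqrt\gamma$. The accumulated conditional variance at time $\gamma$ is then at most one. So $(2/\sqrt\gamma)\max_{i\le\gamma}Z_i$ is at most the maximum of the extended path up to variance one.

The latter converges in law to the maximum of Brownian motion on $[0,1]$, which has the law of $|N_1|$. Its second moment is bounded, by Doob's inequality. For $m$ independent copies, the expectation of the largest of these maxima therefore converges to $\mathbb E\max_{k\le m}|N_k|$. Since the sequence was arbitrary, the bound on $M_{\gamma,m}$ follows. ∎
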